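# Sharp limits on the gain from multiple pick locations in polling systems on a circle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a polling system on a circle with Poisson batch arrivals, in which a customer can be served at any one of several locations. The location sets are i.i.d. and rotation invariant, with $d$ locations on average, and the cyclic server serves each customer at the first opportunity. Batch sizes and service times have finite variance. Let $\Phi(\alpha)$ be the mean batch sojourn time that Engels, Adan, Boxma and Resing obtained for one location and travel time $\alpha$ per tour. With $d$ equally spaced locations the mean is $\Phi(\alpha/d)$.

We prove that no such storage scheme does better, at any load $\rho<1$, for a class of batch sizes that includes the deterministic, Poisson and binomial ones. For general batch sizes we prove the lower bound $c(\rho)\Phi(\alpha/d)$, with an explicit constant $c(\rho)\in(1/2,1)$ that is best possible at every load. Extra locations can also do harm: for large deterministic batches, many independent uniform locations multiply the mean by a factor that tends to $(2-\rho)/(2-2\rho)$.

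## 1 Introduction

In a polling system, one server moves between the places where customers wait; see Borst and Boxma [1] for a survey. Polling on a circle was analyzed by Coffman and Gilbert [2] and by Kroese and Schmidt [8]. With batch arrivals it describes milk-run order picking. A batch is an order, a customer is a requested item, and the batch sojourn time is the time until the whole order has been picked.

Van der Gaast, Adan and de Koster [5] computed the mean batch sojourn time for finitely many queues. Engels, Adan, Boxma and Resing [3] found a closed form on the circle with uniform locations. In [4] they allowed a general location density and observed that its choice has little effect on the mean. In all three papers a customer has exactly one location.

A warehouse can also store the same item in several places. This is called scattered storage, and Weidinger and Boysen [13] optimize it in terms of walking distances. The picker then meets every item sooner, so one may hope to improve considerably on the formula of [3]. The closest queueing model known to us is that of Kroese and Schmidt [9], in which single customers arrive at a generally distributed distance from the server.

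We determine how far the formula of [3] can be improved in this way. We keep its server, its rotational symmetry and the independence between customers. The law of a customer's set of locations is otherwise arbitrary. We obtain an exact expression for the mean batch sojourn time and use it to prove three results.

1. For a class of batch sizes containing the deterministic, Poisson and binomial distributions, the formula of [3], with the travel time divided by the mean number of locations, is a lower bound at every load. Only equally spaced locations attain it (Theorem 6).
2. For general batch sizes this bound can fail. We find the exact factor by which it can fail, at every load (Theorem 8).
3. Independent uniform locations can be worse than a single location, by an arbitrarily large factor. With many such locations and large deterministic batches, this scheme is asymptotically the worst one (Theorem 10).

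Our starting point is the branching view of polling, due to Resing [12] and also used in [3]. For a general scheme the resulting integral equations have no evident elementary solution. The new ingredient is a monotone weight function that compares them with the uniform case without solving them.

Section 2 describes the model, and Section 3 derives the mean batch sojourn time. Section 4 contains the lower bounds. Section 5 shows when extra locations do harm, and Section 6 gives numerical values.

## 2 Model description and preliminaries

Batches arrive at a circle of length $1$ in a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $K\ge1$, with generating function $\tilde K$. Service times are i.i.d. copies of $B$. The server moves in one direction at speed $1/\alpha$, where $\alpha>0$, and stops only to serve. Throughout, $\mathbb E[K^2]$ and $\mathbb E[B^2]$ are finite, and $\rho=\lambda\mathbb E[K]\mathbb E[B]\in(0,1)$. We write

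$$a=\lambda\mathbb E[K]\mathbb E[B^2],\qquad m=\frac{\mathbb E[K(K-1)]}{\mathbb E[K]},\qquad \kappa=\mathbb E\Big[\frac{K}{K+1}\Big].$$

**Definition.** A *storage scheme* is a rotation-invariant law of a nonempty finite subset of the circle, whose size $N$ has finite mean $d$. It is *equally spaced* if $N=d$ and all gaps equal $1/d$, almost surely.

Each customer draws a set from the scheme, independently of everything else. She is served at the first point of this set that the server reaches after her arrival. The sojourn time of a batch ends when its last service is completed. We denote the long-run average over batches by $\mathbb E[S^B]$.

For one uniform location, [3, Theorem 7] gives $\mathbb E[S^B]=\Phi(\alpha)$, where

$$\Phi(\alpha)=\frac{\kappa\,(\alpha+\rho a+m\mathbb E[B])}{1-\rho}+\frac a2+\frac{e^\rho-1}{\lambda}-(\rho+m)\mathbb E[B]\int_0^1e^{\rho x}\big(1-\tilde K(x)\big)\,dx. \tag{1}$$

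An equally spaced scheme is the same system on a circle of length $1/d$, so its mean is $\Phi(\alpha/d)$.

Let $D$ be the distance that the server travels from the arrival of a customer to her first location. By rotation invariance, these distances are i.i.d. and independent of the arrival times, batch sizes and service times. Let $H$ be their distribution function.

**Lemma 1.** *The function $H$ is continuous and concave. Its inverse $Q$ on $[0,1]$ is continuous and convex, with $Q(0)=0$, and*

$$Q(v)\ge v/d,\qquad Q(v)-Q(u)\ge Q(v-u),\qquad 0\le u\le v\le1. \tag{2}$$

*Moreover, $Q$ is linear if and only if the scheme is equally spaced.*

*Proof.* Let $G_1,\dots,G_N$ be the gaps of the set. By rotation invariance we may place the server at an independent uniform point. Hence

$$H(x)=\mathbb E\sum_{n=1}^N\min(x,G_n).$$

This function is continuous and concave, with $H(x)\le dx$ and $H'(0)=d$. It increases strictly until it reaches $1$, and $Q$ is its inverse on that interval. The second inequality in (2) follows from convexity and $Q(0)=0$.

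If $Q$ is linear, then $Q(v)=v/d$. So $H(1/d)=1=\mathbb E\sum_nG_n=\mathbb E[N/d]$, which forces $\min(1/d,G_n)=G_n=1/d$ for all $n$. The converse is immediate. ∎

## 3 The mean sojourn time of a batch

Let $D_1,\dots,D_K$ be the distances in a batch, and let $M$ be their maximum. Then $H(M)$ has density $\tilde K'$ and mean $\kappa$. Let $(T_n)$ and $(T'_n)$ be random walks starting at $0$, with steps distributed as $D$. They are independent of each other and of all other variables. For $x\ge0$ define

$$U(x)=\sum_{n\ge0}\rho^n\,\mathbb P(T_n\le x),$$

$$\Psi(x)=\frac12\sum_{i,j\ge0}\rho^{i+j}\,\mathbb P(|T_i-T'_j|\le x),\qquad \Xi(x)=\frac12\sum_{i,j\ge1}\rho^{i+j-1}\,\mathbb P(|T_i-T'_j|\le x).$$

These functions are bounded and nondecreasing, and depend only on $H$ and $\rho$.

**Proposition 2.** *For every storage scheme,*

$$\mathbb E[S^B]=\frac{\alpha\,\mathbb E[M]}{1-\rho}+a\,\mathbb E[\Psi(M)]+m\,\mathbb E[B]\,\mathbb E[\Xi(M)]+\mathbb E[B]\,\mathbb E\sum_{l=1}^KU(M-D_l). \tag{3}$$

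*Proof.* Unroll the circle, and record each event at the total distance that the server has travelled. Batches that arrive during travel form a Poisson process of rate $\lambda\alpha$ on this line. A batch arriving at $y$ has its customers served at the points $y+D_l$. A service of length $B$ at $y$ produces a Poisson$(\lambda B)$ number of batches arriving at $y$.

This is a Poisson cluster process, in which a customer has on average $\rho$ children. Clusters have finite mean size and, since $D\le1$, finite mean length. So the system started empty agrees, beyond a finite point, with the stationary cluster process on the whole line. The latter is ergodic, and $\mathbb E[S^B]$ is the mean sojourn time of its typical batch.

To describe this batch we use the Mecke formula [10, Theorem 4.1]: a Poisson process $\Pi$ with intensity measure $\nu$ satisfies

$$\mathbb E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\mathbb E f(z,\Pi)\,\nu(dz),\qquad f\ge0.$$

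Apply it to the roots of the clusters, and then to the arrivals during each service along a line of descent. Batches with exactly $n$ ancestor customers have intensity $\lambda\alpha\rho^n$. Place the typical batch at $0$, and number its ancestors $j=0,1,\dots$ backwards. We obtain the following description.

- Ancestor $j$ exists with probability $\rho^{j+1}$. She arrived at $-T'_{j+1}$ and is served at $-T'_j$.
- Her service time is size-biased, and the next batch in the line of descent arrives uniformly within it. The other batches that arrive during this service contain on average $a/\mathbb E[B]$ customers.
- Her own batch is size-biased, and contains on average $m$ other customers.
- All customers outside the line of descent have independent distances and reproduce in the ordinary way. The other clusters form an independent copy of the stationary process.

Given $M=x$, the sojourn time consists of the travel time $\alpha x$, the residual service at $0$, and all services in $(0,x]$. A customer arriving at $y$, together with her descendants, contributes on average

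$$\mathbb E[B]\sum_{i\ge1}\rho^{i-1}\,\mathbb P(0<y+T_i\le x)$$

to these services. We collect four contributions.

(i) The travel and the other clusters give $\alpha x+\alpha x\rho/(1-\rho)=\alpha x/(1-\rho)$.

(ii) The residual service has mean $a/2$. Together with the other batches arriving during the services of the ancestors, it gives

$$\frac a2+a\sum_{i\ge1,\,j\ge0}\rho^{i+j}\,\mathbb P(0<T_i-T'_j\le x)=a\Psi(x).$$

(iii) The other members of the batches of the ancestors give

$$m\mathbb E[B]\sum_{i,j\ge1}\rho^{i+j-1}\,\mathbb P(0<T_i-T'_j\le x)=m\mathbb E[B]\,\Xi(x).$$

(iv) Customer $l$ of the typical batch and her descendants give $\mathbb E[B]\,U(x-D_l)$.

The equalities in (ii) and (iii) use the symmetry in $i$ and $j$ and the continuity of $H$. Averaging over the typical batch proves (3). ∎

**Remark 1.** The last three terms of (3) do not involve $\alpha$, and do not change when $D$ is multiplied by a constant. Shortening all distances by a common factor therefore reduces only the first term. The other terms depend on the shape of $H$, which determines the order of service.

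**Remark 2.** The cluster construction is that of Hawkes and Oakes [7], and the size-biased line of descent is a standard device; see [11]. The equation for $\Psi$ below is an integrated form of the covariance equation of Hawkes [6].

## 4 Lower bounds on the mean sojourn time of a batch

We compare (3) with its value for $Q(v)=v/d$. By Remark 1 this value is $\Phi(\alpha/d)$, whether or not $d$ is an integer.

The argument has five steps. **Step 1** gives integral equations for $U$, $\Psi$ and $\Xi$, and **Step 2** turns them into a comparison inequality. **Step 3** proves that equal spacing is optimal under a condition on $K$. **Step 4** bounds the only term that can decrease without this condition. **Step 5** shows that the resulting constant is best possible.

Double integrals are always taken over the triangle $0<u<v<1$.

### 4.1 Step 1: Integral equations

Extend $\Psi$ and $\Xi$ to odd functions on $\mathbb R\setminus\{0\}$.

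**Lemma 3.** *For $x>0$,*

$$U(x)=1+\rho\,\mathbb E[U(x-D);\,D\le x], \tag{4}$$

$$\Psi(x)-\rho\,\mathbb E[\Psi(x-D)]=\frac1{2(1-\rho)}, \tag{5}$$

$$\Xi(x)-\rho\,\mathbb E[\Xi(x-D)]=\gamma(x):=\sum_{n\ge1}\rho^n\Big(\frac12-\mathbb P(T_n+x\le D)\Big). \tag{6}$$

*Proof.* Equation (4) follows by conditioning on the first step of the walk. For $x>0$ and $z\ne\pm x$ we have $2\cdot\mathbf 1\{|z|\le x\}=\operatorname{sgn}(x-z)+\operatorname{sgn}(x+z)$. The symmetry in $i$ and $j$ then gives

$$\Psi(x)=\frac12\sum_{i,j\ge0}\rho^{i+j}\,\mathbb E\operatorname{sgn}(x-T_i+T'_j).$$

The right-hand side is odd, so this holds for all $x\ne0$. Subtracting $\rho\,\mathbb E[\Psi(x-D)]$ leaves only the terms with $i=0$, which gives (5). For $\Xi$ the same argument leaves the terms with $i=1$, which gives (6). ∎

### 4.2 Step 2: A comparison inequality

Define the weight function

$$w(v)=\tilde K'(v)+\rho\big(1-\tilde K(v)-\tilde K(1-v)\big),\qquad 0\le v\le 1.$$

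Since $\int_0^1\tilde K=1-\kappa$, we have $\int_0^1w=1-\rho+2\kappa\rho$. The next lemma holds for any $\rho\in(0,1)$ and any batch size distribution with finite variance.

**Lemma 4.** *The function $w$ is nondecreasing, and strictly increasing if $\mathbb P(K\ge2)>0$. Every bounded measurable $f$ satisfies*

$$\int_0^1wf-\rho\iint\big(w(v)-w(u)\big)f(v-u)\,du\,dv=\int_0^1\tilde K'f. \tag{7}$$

*Let $F$ be odd, bounded and nondecreasing, and put $h(x)=F(x)-\rho\,\mathbb E[F(x-D)]$. Then*

$$\mathbb E[F(M)]\ge\int_0^1w(v)\,h(Q(v))\,dv, \tag{8}$$

*with equality if $Q$ is linear.*

*Proof.* The function $w$ is linear in the law of $K$. For $K\equiv k$,

$$w'(v)=k(k-1)v^{k-2}-\rho kv^{k-1}+\rho k(1-v)^{k-1}.$$

This is zero for $k=1$, and positive on $(0,1)$ for $k\ge2$.

In the double integral of (7), the coefficient of $f(s)$ is

$$\int_s^1\big(w(v)-w(v-s)\big)dv=\int_s^1\big(w(v)-w(1-v)\big)dv=1-\tilde K(s)-\tilde K(1-s).$$

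The last equality uses $w(v)-w(1-v)=\tilde K'(v)-\tilde K'(1-v)$. This proves (7).

Since $F$ is odd,

$$\int_0^1w(v)h(Q(v))\,dv=\int_0^1w(v)F(Q(v))\,dv-\rho\iint\big(w(v)-w(u)\big)F\big(Q(v)-Q(u)\big)\,du\,dv.$$

Subtract this from (7) with $f=F\circ Q$, whose right-hand side is $\mathbb E[F(M)]$. The two sides of (8) are then seen to differ by

$$\rho\iint\big(w(v)-w(u)\big)\Big[F\big(Q(v)-Q(u)\big)-F\big(Q(v-u)\big)\Big]du\,dv. \tag{9}$$

This is nonnegative by (2), and zero if $Q$ is linear. ∎

From (2), (5) and (8) we obtain

$$\mathbb E[M]\ge\frac\kappa d,\qquad \mathbb E[\Psi(M)]\ge\frac12+\frac{\kappa\rho}{1-\rho}. \tag{10}$$

Both are equalities for $Q(v)=v/d$. So the first two terms of (3) are smallest in the linear case, for every batch size distribution.

### 4.3 Step 3: Optimality of equal spacing

For linear $Q$ we have $U(Q(v))=\sum_n(\rho v)^n/n!=e^{\rho v}$. We measure the deviation from this case by

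$$\delta(v,u)=U\big(Q(v)-Q(u)\big)-e^{\rho(v-u)},\qquad r(v)=\int_0^v\delta(v,u)\,du.$$

**Lemma 5.** *The function $r$ is nonnegative and nondecreasing, and $\delta(v,u)\ge\rho\,r(v-u)$.*

*Proof.* Subtract $e^{\rho v}=1+\rho\int_0^ve^{\rho(v-u)}du$ from (4) at $x=Q(v)$. This gives $U(Q(v))-e^{\rho v}=\rho\,r(v)$. By (2), it follows that $\delta(v,u)\ge\rho\,r(v-u)$.

Integrating over $u$ yields $r(v)\ge\rho\int_0^vr$. The function $r$ is bounded. If its infimum were $-b<0$, we would get $-b\ge-\rho b$, which is impossible. Hence $r\ge0$ and $\delta\ge0$.

Finally, $r(v)=\int_0^v\delta(v,v-s)\,ds$. The integrand is nonnegative, and it is nondecreasing in $v$ because $Q$ is convex. ∎

Distinguishing the furthest customer of the batch from the others gives

$$\mathbb E\sum_{l=1}^KU(M-D_l)=1+\iint\tilde K''(v)\,U\big(Q(v)-Q(u)\big)\,du\,dv. \tag{11}$$

This exceeds its value in the linear case by $\int_0^1\tilde K''r\ge0$. So only the third term of (3) can be lowered by unequal spacing. Under the following condition, the increase in the fourth term always makes up for it.

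**Theorem 6.** *Suppose that*

$$\mathbb E[K]-\tilde K'(v)\ge m\big(1-\tilde K(v)\big),\qquad 0\le v\le1. \tag{12}$$

*Then, at every load $\rho\in(0,1)$, every storage scheme with $d$ locations on average satisfies*

$$\mathbb E[S^B]\ge\Phi(\alpha/d).$$

*Equality holds if and only if the scheme is equally spaced.*

*Proof.* Let $J$ be $m\,\mathbb E[\Xi(M)]+\mathbb E\sum_lU(M-D_l)$ minus its value in the linear case. By the definitions of $\gamma$ and $U$,

$$\gamma(Q(u))=\frac{\rho}{2(1-\rho)}-\int_u^1\Big(U\big(Q(v)-Q(u)\big)-1\Big)dv.$$

Apply (8) with $F=\Xi$, recalling that it is an equality in the linear case. Together with (11), this gives

$$\begin{aligned}
J&\ge\int_0^1\tilde K''r-m\iint w(u)\,\delta(v,u)\,du\,dv\\
&=\int_0^1(\tilde K''-mw)\,r+m\iint\big(w(v)-w(u)\big)\delta(v,u)\,du\,dv\\
&\ge\int_0^1(\tilde K''-mw)\,r+m\rho\iint\big(w(v)-w(u)\big)r(v-u)\,du\,dv\\
&=\int_0^1(\tilde K''-m\tilde K')\,r .
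\end{aligned}$$

The third line uses Lemma 5 and the monotonicity of $w$. The fourth is (7) with $f=r$.

Condition (12) states that $\int_v^1(\tilde K''-m\tilde K')\ge0$ for every $v$. Since $r$ is nonnegative and nondecreasing, it is a mixture of indicators of intervals ending at $1$. Hence $J\ge0$, and the bound follows from (3) and (10).

Equality requires $\mathbb E[M]=\kappa/d$, and therefore $Q(v)=v/d$. By Lemma 1 the scheme is then equally spaced. The converse was noted after (1). ∎

**Remark 3.** Condition (12) holds whenever $\tilde K'$ is log-concave on $(0,1]$, because then $\tilde K''(v)/\tilde K'(v)\ge\tilde K''(1)/\tilde K'(1)=m$. This covers deterministic batch sizes. It also covers Poisson and binomial sizes, either conditioned to be positive or increased by one. Geometric sizes do not satisfy (12), and we leave open whether the conclusion of Theorem 6 holds for them.

### 4.4 Step 4: General batch sizes

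Define

$$\Lambda(\rho)=\sum_{n\ge1}\rho^n\Big(\frac12-\frac1{n+2}\Big),\qquad \Lambda_0(\rho)=\sum_{n\ge1}\rho^n\Big(\frac12-\frac1{(n+2)!}\Big).$$

Let $q_n=\mathbb P(T_n\le D)$. Then $q_1=1/2$, and $q_n=1/(n+1)!$ if $Q$ is linear. Evaluate (6) at an independent copy of $D$ and take expectations. Since $\Xi$ is odd, this gives

$$\mathbb E[\Xi(D)]=\sum_{n\ge1}\rho^n\Big(\frac12-q_{n+1}\Big). \tag{13}$$

**Lemma 7.** *Every storage scheme satisfies $\mathbb E[\Xi(M)]\ge2\kappa\Lambda(\rho)$. If $Q$ is linear, then $\mathbb E[\Xi(M)]\le2\kappa\Lambda_0(\rho)$.*

*Proof.* For fixed $H$ and $\rho$, both claims are linear in the law of $K$. So let $K\equiv k$ and $\kappa=k/(k+1)$. Single integrals below are over $[0,1]$ unless indicated. Put

$$g(v)=\sum_{n\ge1}\rho^n\,\mathbb P\big(T_n\le D<T_n+Q(v)\big).$$

This function is nondecreasing, and $\int g=\sum_{n\ge1}\rho^n(q_n-q_{n+1})\le1/2$. Summation by parts gives

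$$\gamma(Q(v))-g(v)=\sum_{n\ge1}\rho^n\Big(\frac12-q_n\Big)=\frac\rho{1-\rho}\int g. \tag{14}$$

Hence (8) becomes

$$\mathbb E[\Xi(M)]\ge\int Wg,\qquad W(v)=w(v)+\rho+\frac{2\kappa\rho^2}{1-\rho},$$

with equality for linear $Q$. The function $W$ is nondecreasing, and

$$\beta:=\int2vW(v)\,dv=\frac{2\kappa}{1-\rho}.$$

Chebyshev's integral inequality for the probability measure $2v\,dv$ shows that

$$\int Wf\ge\beta\int f\quad\text{if } f(v)/v \text{ is nondecreasing}. \tag{15}$$

The reverse inequality holds if $f(v)/v$ is nonincreasing.

*The linear case.* Here $g(v)=\sum_n\rho^n\,\mathbb E[H(T_n+Q(v))-H(T_n)]$ is concave, and $g(0)=0$. So $\int Wg\le\beta\int g=2\kappa\Lambda_0(\rho)$.

*The general case.* Write $g=g_1+g_2$, where

$$g_1(v)=\sum_{n\ge1}\rho^n\,\mathbb P\big(T_n\le D\le Q(v)\big)=\frac{\rho v^2}2+\int_0^v\sum_{n\ge2}\rho^n\,\mathbb P\big(T_n\le Q(s)\big)\,ds.$$

Then $0\le g_2\le g$. The function $g_1(v)-\rho v^2/2$ is convex and vanishes at $0$, so (15) applies to it. Therefore

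$$\begin{aligned}
\int Wg_1-\beta\int g_1&\ge\rho\int W(v)\Big(\frac{v^2}2-\frac v3\Big)dv\\
&=\frac{\rho\,k(k-1)}{6(k+1)(k+2)}\Big(1-\frac\rho{k+3}\Big)\ \ge\ \frac{\rho\,k(k-1)}{6(k+1)(k+3)}.
\end{aligned}\tag{16}$$

For $g_2$, put $b=2/(k+1)$. Since $\rho v^k\le kv^{k-1}$,

$$\rho\beta-W(v)=\rho\big(v^k+(1-v)^k-b\big)-kv^{k-1}\le\rho\big((1-v)^k-b\big).$$

Also $g_2(v)\le g(v)\le1/(2(1-v))$, because $g$ is nondecreasing with integral at most $1/2$. The substitution $y=(1-v)^k$ now gives

$$\rho\beta\int g_2-\int Wg_2\le\frac\rho{2k}\int_b^1\Big(1-\frac by\Big)dy\le\frac\rho{2k}\cdot\frac{(1-b)^2}{1+b}=\frac{\rho\,(k-1)^2}{2k(k+1)(k+3)}. \tag{17}$$

The second inequality bounds the average of a concave function by its value at the midpoint.

Since $k^2\ge3(k-1)$, the gain in (16) is at least the loss in (17). Thus

$$\int Wg\ge\beta\Big(\int g_1+\rho\int g_2\Big)=2\kappa\Big(\int g_1+\frac\rho{1-\rho}\int g\Big).$$

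Let $D'$ be a further independent copy of $D$. Then $\int g_1=\sum_n\rho^n\,\mathbb P(T_n\le D\le D')$. By (14), the last expression equals

$$2\kappa\sum_{n\ge1}\rho^n\Big(\frac12-\mathbb P(T_n\le D,\ D'<D)\Big).$$

On the event in this sum, $D$ is the largest of $n+2$ i.i.d. continuous variables. Its probability is therefore at most $1/(n+2)$. ∎

### 4.5 Step 5: The best possible constant

Summing the two series, we define

$$c(\rho)=\frac{\Lambda(\rho)}{\Lambda_0(\rho)}=\frac{\rho^2+2(1-\rho)\big(\rho+\log(1-\rho)\big)}{\rho^2-2(1-\rho)\big(e^\rho-1-\rho\big)}. \tag{18}$$

A termwise comparison shows that $1/2<c(\rho)<1$. The constant tends to $1/2$ as $\rho\downarrow0$, and to $1$ as $\rho\uparrow1$.

**Theorem 8.** *For every batch size distribution with finite variance, every load $\rho\in(0,1)$ and every storage scheme with $d$ locations on average,*

$$\mathbb E[S^B]\ge c(\rho)\,\Phi(\alpha/d).$$

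*For any fixed $\rho$, $\alpha$ and service time distribution, the infimum of $\mathbb E[S^B]/\Phi(\alpha/d)$ over storage schemes and batch size distributions equals $c(\rho)$.*

*Proof.* By (10), (11) and Lemma 5, the first, second and fourth terms of (3) are at least their values in the linear case. By Lemma 7, the third term is at least $c(\rho)$ times its value in that case. This proves the bound.

For sharpness, fix an integer $\ell\ge2$. Give each customer $\ell^I$ evenly spread locations with a uniform rotation, where $I$ is uniform on $\{1,\dots,\ell\}$. Given $I$, the distance $D$ is uniform on $[0,\ell^{-I}]$.

As $\ell\to\infty$, any $n+1$ given customers have distinct values of $I$ with probability tending to $1$. Given distinct values, the distance of the customer with the smallest $I$ exceeds the sum of the other $n$ distances with probability at least $1-n/\ell$. Hence $q_n\to1/(n+1)$, and (13) gives $\mathbb E[\Xi(D)]\to\Lambda(\rho)$.

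Now keep $\ell$ fixed. Let $K=j$ with probability $j^{-3/2}$ and $K=1$ otherwise, and adjust $\lambda$ so that the load remains $\rho$. As $j\to\infty$, we have $\mathbb E[K]\to1$, $m\to\infty$ and $\mathbb E[\Xi(M)]\to\mathbb E[\Xi(D)]$. The value $a=\rho\mathbb E[B^2]/\mathbb E[B]$ does not change, so all terms of (3) except the third stay bounded.

The same holds in the linear case, where (13) equals $\Lambda_0(\rho)$. Therefore $\mathbb E[S^B]/\Phi(\alpha/d)\to\mathbb E[\Xi(D)]/\Lambda_0(\rho)$. Letting $\ell\to\infty$ completes the proof. ∎

**Remark 4.** However many locations are used, the mean stays above $c(\rho)\Phi(0)$, and above $\Phi(0)$ under (12). Here $\Phi(0)$ is the formula of [3] for an infinitely fast server.

## 5 When extra locations do harm

Every storage scheme has $\mathbb E[M]\le\kappa$, since $H(x)\ge x$. So extra locations never increase the travel term of (3). They can increase the other terms by more than they save.

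**Corollary 9.** *Assume (12) and $\mathbb P(K\ge2)>0$. Fix the load and a storage scheme that is not equally spaced. Then $\mathbb E[S^B]>\Phi(\alpha)$ for all sufficiently small $\alpha$.*

*Proof.* The function $w$ is strictly increasing, and $\Psi-\rho H$ is nondecreasing on $(0,\infty)$. So (9) with $F=\Psi$ vanishes only if $H(Q(v)-Q(u))=v-u$ throughout the triangle. This would make the continuous function $Q$ additive, and hence linear. Thus the second inequality in (10) is strict.

The proof of Theorem 6 shows that $J\ge0$. The last three terms of (3) therefore exceed $\Phi(0)$ by a positive amount that does not depend on $\alpha$. ∎

We call the scheme with $d$ independent uniform locations *random scattering*, and write $R_d$ for its mean batch sojourn time.

**Theorem 10.** *Fix $\rho$, $\alpha$ and the service time distribution. Let $K\equiv k$ and $\lambda=\rho/(k\mathbb E[B])$. Then*

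$$\lim_{k\to\infty}\lim_{d\to\infty}\frac{R_d}{\Phi(\alpha)}=\lim_{k\to\infty}\ \sup_{\text{schemes}}\frac{\mathbb E[S^B]}{\Phi(\alpha)}=\frac{2-\rho}{2(1-\rho)}.$$

*Proof.* Here $m=k-1$ and $a$ is constant, so (1) gives $\Phi(\alpha)\sim k\mathbb E[B]/(1-\rho)$. As $x\to\infty$, the functions $\Psi$, $\Xi$ and $U$ increase to

$$\frac1{2(1-\rho)^2},\qquad\frac\rho{2(1-\rho)^2},\qquad\frac1{1-\rho},$$

respectively. Hence, uniformly over all schemes,

$$\mathbb E[S^B]\le k\,\mathbb E[B]\,\frac{2-\rho}{2(1-\rho)^2}+O(1). \tag{19}$$

Under random scattering $H(x)=1-(1-x)^d$, so $dD$ converges in total variation to a unit exponential variable. The first term of (3) tends to $0$ as $d\to\infty$. The other terms are scale invariant. Each is a summable series of probabilities that involve finitely many distances, so each converges to its value for exponential $D$.

For exponential $D$, both $M$ and $M-D_1$ tend to infinity in probability as $k\to\infty$. Thus $\mathbb E[\Xi(M)]$ and $\mathbb E[U(M-D_1)]$ tend to the limits above, and the leading term of (19) is attained. ∎

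**Remark 5.** With exponential distances, the next customer to be served is uniformly chosen among those waiting. Random scattering thus approaches service in random order, under which a large batch is held up by its unluckiest customer.

In heavy traffic, a scheme enters the mean only through $\mathbb E[D]$ and $\mathbb E[M]$.

**Proposition 11.** *Fix the scheme, $\alpha$ and the laws of $K$ and $B$, and put $\sigma^2=\mathbb E[B^2]/\mathbb E[B]+m\mathbb E[B]$. Then*

$$\lim_{\rho\uparrow1}(1-\rho)\,\mathbb E[S^B]=\Big(\alpha+\frac{\sigma^2}{2\,\mathbb E[D]}\Big)\mathbb E[M]. \tag{20}$$

*Proof.* Let $Z$ be an independent variable with $\mathbb P(Z=j)=(1-\rho)\rho^j$ for $j\ge0$. Then

$$(1-\rho)\Big(\Psi(x)-\frac12\Big)=\mathbb E\sum_{i\ge1}\rho^i\,\mathbf 1\{T'_Z<T_i\le T'_Z+x\}.$$

As $\rho\uparrow1$, $Z$ tends to infinity in probability. By the strong law of large numbers, $i/Z\to1$ in probability, uniformly over the contributing indices $i$. The number of these indices is stochastically bounded by the number of $n\ge0$ with $T_n\le x$, which has finite mean. So we may replace $\rho^i$ by $\rho^Z$.

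By Blackwell's renewal theorem, the expected number of points $T_i$ in $(y,y+x]$ tends to $x/\mathbb E[D]$ as $y\to\infty$. Since $\mathbb E[\rho^Z]=1/(1+\rho)$, it follows that $(1-\rho)\Psi(x)\to x/(2\mathbb E[D])$.

The function $U$ stays bounded on $[0,1]$ as $\rho\uparrow1$, and $\rho\,\Xi=\Psi-U+1/2$. So $(1-\rho)\Xi(x)$ has the same limit, and the last term of (3) stays bounded. As $M\le1$, dominated convergence gives (20). ∎

## 6 Numerical results

All values in this section are evaluations of the closed forms above. Table 1 gives the two sharp constants at the loads used in [3].

| $\rho$ | 0.2 | 0.45 | 0.7 | 0.95 |
|---|---|---|---|---|
| $c(\rho)$, Theorem 8 | 0.516 | 0.551 | 0.622 | 0.832 |
| $(2-\rho)/(2-2\rho)$, Theorem 10 | 1.125 | 1.409 | 2.167 | 10.5 |

*Table 1: The best factor relative to equal spacing, and the worst factor relative to one location for large deterministic batches.*

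For $K\equiv k$, the limit (20) under equal spacing is $(\alpha/d+\sigma^2)k/(k+1)$. Under random scattering we have $\mathbb E[D]=1/(d+1)$ and $\mathbb E[M]=1-\int_0^1(1-y^d)^k\,dy$. The limit is then

$$\Big(\alpha+\frac{(d+1)\sigma^2}2\Big)\Big(1-\prod_{j=1}^k\frac{jd}{jd+1}\Big).$$

Table 2 compares the two schemes for $k=5$ and $\alpha=1$, with the service time distributions from the figures of [3].

| Service time | Scheme | $d=1$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Constant, $1/5$ | equal spacing | 1.67 | 1.25 | 1.11 | 1.00 | 0.92 | 0.83 |
| Constant, $1/5$ | random scattering | 1.67 | 1.58 | 1.50 | 1.40 | 1.29 | 1.14 |
| Exponential, mean 1 | equal spacing | 5.83 | 5.42 | 5.28 | 5.17 | 5.08 | 5.00 |
| Exponential, mean 1 | random scattering | 5.83 | 6.31 | 6.49 | 6.64 | 6.75 | 6.85 |

*Table 2: The heavy-traffic limit of $(1-\rho)\mathbb E[S^B]$.*

With the short service times, two equally spaced locations outperform ten random ones. With the long service times, a second random location already makes the system slower than the single location of [3].
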